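# Two hidden nodes per learner suffice: universal consistency and global convergence of the Negative Correlation Extreme Learning Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The Negative Correlation Extreme Learning Machine (NCELM) replaces data sampling by an explicit diversity penalty and is trained by a fixed-point iteration. Its theory has concentrated on whether that iteration is a contraction. What the fixed points learn, and whether the penalty achieves anything that data sampling does not, has remained unknown.

We answer both questions for positive activations such as the sigmoid. Fix any positive diversity and regularization parameters, give each base learner as few as two hidden nodes, and let the sample and the ensemble grow. With probability tending to one the fixed point is unique, and a damped iteration reaches it geometrically from every initial point. After an explicit rescaling of each class output, its error tends to the Bayes error for every data distribution. With tuned parameters it satisfies the risk bound of the infinite-width kernel machine. Consistency fails for bagging of the same learners, for learners with one node, and for penalties that vanish too fast. In the consistent regime the undamped iteration is unstable.

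## 1 Introduction

An Extreme Learning Machine (ELM) draws its hidden layer at random and fits the output layer by ridge regression [1]. ELMs are cheap to train, so they are often combined in ensembles. Diversity among the members can be obtained implicitly, as in bagging [2], or through a penalty, as in Negative Correlation Learning (NCL) [3]. NCELM [4] takes the second route: each learner is penalized by the square of its inner product with the ensemble output, and all learners are refitted repeatedly.

Perales-González [5] proposed to analyse this refitting with Banach's theorem. That paper argues that any diversity parameter $\lambda$ can be used and that the limit is a global optimum. The argument is incomplete: for instance, it uses $\|B^{-1}\|\le 1/\|B\|$, whereas the reverse inequality holds. It also leaves open the question that motivates the method, namely whether explicit diversity gives a better predictor than data sampling.

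More is known about the quadratic penalty of [3]. It interpolates between independent and joint training [6]. With fixed hidden layers it leads to a linear system [7], and diversity acts as an inverse regularization parameter [8]. The last observation guides our analysis. It does not apply directly, because the NCELM equations are nonlinear and are not the stationarity conditions of the summed losses.

On the statistical side, a single random-feature model of growing width attains the risk bounds of kernel ridge regression [9]. The cost of dividing such a model into independently trained members is studied in [10]. Consistency is also known for AdaBoost [11] and for some bagged local rules [12]. We know of no consistency result for NCELM.

We prove that NCELM turns random networks with two hidden nodes into a universally consistent classifier. The mechanism is as follows. A strong penalty makes each learner almost orthogonal to the ensemble, which leaves a two-node learner one free direction. The learner keeps contributing along that direction unless the ensemble and the target have proportional correlations with its two nodes. Since the pairs of nodes are random, the ensemble must become proportional to the regression function.

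Section 2 describes the model. Section 3 proves consistency, the risk bound and global convergence. Section 4 shows that the conditions on width and diversity are necessary and compares NCELM with bagging. Section 5 concludes.

## 2 NCELM and its statistical formulation

### 2.1 Data and base learners

The data are $N$ independent labelled patterns with inputs in a compact set $\mathcal X\subset\mathbb R^d$ and labels in $\{1,\dots,J\}$. The input distribution is $P_X$, and $\|\cdot\|_P$ is the norm of $L^2(P_X)$. Let $\eta_j(x)$ be the conditional probability of class $j$, and let $\pi_j=\int\eta_j\,dP_X$. Classes with $\pi_j=0$ are discarded.

The classes are trained separately, so we usually omit $j$. The target $y\in\{0,1\}^N$ is the indicator of the class. A function is identified with its vector of values at the training inputs, and
$$\langle u,v\rangle=u'v/N,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_A^2=\langle u,Au\rangle,\qquad (u\otimes v)z=\langle v,z\rangle u .$$

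A hidden node is a function $h_w$ on $\mathcal X$ whose parameter $w$ has law $\nu$. The infinite-width ELM has kernel $k(x,x')=\int h_w(x)h_w(x')\,d\nu$. Its Hilbert space $\mathcal K$ consists of the functions $g=\int \varphi(w)h_w\,d\nu$, with $\|g\|_{\mathcal K}=\inf\|\varphi\|_{L^2(\nu)}$. We assume:

- **(H1)** $\kappa\le h_w(x)\le1$ for all $w,x$ and some $\kappa>0$.
- **(H2)** For every $P_X$, the space $\mathcal K$ is dense in $L^2(P_X)$. Equivalently, $\int h_wv\,dP_X=0$ for $\nu$-almost all $w$ implies $v=0$.

Both hold for the usual ELM, where $h_w(x)=\sigma(w_1'x+w_0)$, $\sigma$ is the logistic sigmoid and $w$ is uniform on $[-1,1]^{d+1}$. To verify (H2), differentiate $\int h_wv\,dP_X=0$ repeatedly in $w_1$ at $w_1=0$. No derivative of $\sigma$ vanishes identically on $(-1,1)$, so $v$ is orthogonal to all polynomials.

The ensemble has $S$ learners, and $\operatorname{av}$ denotes the average over $s=1,\dots,S$. Learner $s$ has $D$ nodes $\mathbf h_s=(h_{s1},\dots,h_{sD})'$ and hidden matrix $H_s\in\mathbb R^{N\times D}$. All nodes are drawn independently of each other and of the data.

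### 2.2 The NCELM iteration

Output weights $\mathbf B=(\beta_1,\dots,\beta_S)$ define the ensemble output $F(x)=\operatorname{av}\mathbf h_s(x)'\beta_s$. The update map $\mathbf T$ of [4, 5] replaces each $\beta_s$ by
$$\Big(\frac IC+H_s'H_s+\frac\lambda C H_s'FF'H_s\Big)^{-1}H_s'y. \tag{1}$$
We consider its damped (Mann [13]) iteration
$$\mathbf B_{(n+1)}=(1-\alpha)\mathbf B_{(n)}+\alpha\,\mathbf T(\mathbf B_{(n)}), \tag{2}$$
which has the same fixed points. The original algorithm is the case $\alpha=1$.

Throughout, $N\to\infty$ with $D$ fixed. The other parameters may depend on $N$, subject to $S\to\infty$ and $1/N\le C\le C_0$ for a constant $C_0$. We write
$$\mu=\frac{\lambda N}{C},\qquad \rho=\mu^{-1/3},\qquad \varepsilon=\frac1{CN},\qquad \delta=\frac{20\log S}{S}.$$
At a fixed point, the *corrected output* for class $j$ is
$$G_j(x)=\mu\|F_j\|^2F_j(x). \tag{3}$$
The corrected classifier is $\arg\max_jG_j(x)$. The original classifier is $\arg\max_jF_j(x)$.

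## 3 Conditions for the consistency and convergence of NCELM

### 3.1 Main theorems

**Theorem 1.** *Let $D\ge2$ and suppose that*
$$\mu\to\infty,\qquad \mu^{1/3}\log(SN)/N\to0 . \tag{4}$$
*Then the following statements hold for every data distribution and every class.*

*(a) With probability tending to one, $\mathbf T$ has exactly one fixed point $\mathbf B^*$. On the same event, for every $0<\alpha\le\rho/4$ and every initial point, iteration (2) satisfies $\mathbf B_{(n)}-\mathbf B^*=O(e^{-\alpha n/2})$ as $n\to\infty$.*

*(b) $\int\min\{1,|G_j-\eta_j|\}\,dP_X\to0$ in probability. The error of the corrected classifier tends to the Bayes error in probability.*

*(c) If $P_X$ is not a point mass, there is $\gamma>0$ such that, with probability tending to one, the Jacobian of $\mathbf T$ at $\mathbf B^*$ has spectral radius at least $\gamma\mu^{1/3}$.*

Condition (4) holds for **every fixed $\lambda>0$ and $C>0$** when $\log S=o(N^{2/3})$. The number of learners may grow arbitrarily slowly.

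For rates, let $\ell_1,\ell_2,\dots$ be the eigenvalues of $k$ on $L^2(P_X)$. Define the approximation error and the effective dimension by
$$\mathcal A_j(t)=\inf_{g\in\mathcal K}\big\{\|g-\eta_j\|_P^2+t\|g\|_{\mathcal K}^2\big\},\qquad \mathcal N(t)=\sum_i\frac{\ell_i}{\ell_i+t}.$$

**Theorem 2.** *Let $D\ge2$, $C=1/N$ and $20(\log N)/N\le\rho\le1$. Uniformly over all fixed points,*
$$\|G_j-\eta_j\|_P^2=O_P\Big(\mathcal A_j(\rho+\delta)+\frac{\mathcal N(\rho)}N\Big).$$

When $\delta=O(\rho)$, this is the standard bound for kernel ridge regression with parameter $\rho$. Suppose, for example, that $\eta_j\in\mathcal K$ and $\mathcal N(t)=O(t^{-b})$ with $0<b\le1$. Taking $\rho=N^{-1/(1+b)}$ and $S\ge N^{1/(1+b)}\log N$ gives the rate $N^{-1/(1+b)}$. This is the minimax regression rate under the corresponding eigenvalue decay [14]. The total number of nodes has the order used in [9] for one jointly trained network.

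### 3.2 Reformulation of NCELM on the ensemble output

Put $\hat\Sigma_s=H_s'H_s/N$ and
$$P_s=H_s(I/C+H_s'H_s)^{-1}H_s',\qquad \bar P=\operatorname{av}P_s,\qquad \langle u,v\rangle_s=\langle u,P_sv\rangle .$$
Then $0\preceq P_s\preceq I$ and $\operatorname{tr}P_s\le D$. Moreover,
$$\|v\|_s^2=\max_\beta\{2\langle H_s\beta,v\rangle-\beta'(\hat\Sigma_s+\varepsilon I)\beta\}.$$
Restricting $\beta$ to its first two coordinates and using $\varepsilon\le1$ gives
$$\|v\|_s^2\ge\frac13\sum_{i\le\min(D,2)}\langle h_{si},v\rangle^2. \tag{5}$$

We work on the event $\langle y,1\rangle\ge\pi/2$, whose probability tends to one. With $a_0=\kappa\pi/2$, it gives
$$a_0\le\langle h_w,y\rangle\le1,\qquad \|y\|_s^2\ge a_0^2/3. \tag{6}$$
The letter $\Gamma$ denotes positive constants that depend only on $a_0$.

By the Sherman–Morrison formula, the output of the updated learner (1) is $f_s=M_sy$, where
$$M_s=P_s-\frac{\mu\,P_sF\otimes P_sF}{1+\mu\|F\|_s^2},\qquad \frac{P_s}{1+\mu\|F\|^2}\preceq M_s\preceq P_s. \tag{7}$$
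The lower bound follows from Cauchy–Schwarz. Fixed points of $\mathbf T$ correspond bijectively to fixed points of $\Phi(F)=\operatorname{av}M_sy$. At least one exists by Brouwer's theorem, since $\|\Phi(F)\|\le\|y\|$.

Given a scale $\tau>0$, put $u=\tau F$ and $q=\tau^3/\mu$, and define
$$\theta_s=\frac{\langle u,y\rangle_s}{\|u\|_s^2+q/\tau},\qquad r_s=y-\theta_su,$$
$$\bar\theta=\operatorname{av}\theta_s,\qquad \Theta=(\operatorname{av}\theta_s^2)^{1/2},\qquad R=\operatorname{av}\|r_s\|_s^2 .$$
The weights (1) equal $(I/C+H_s'H_s)^{-1}H_s'r_s$. They therefore satisfy
$$f_s=P_sr_s,\qquad \beta_s'(\hat\Sigma_s+\varepsilon I)\beta_s=\|r_s\|_s^2 . \tag{8}$$
The rescaled map is $\Psi(u)=\tau\Phi(u/\tau)=\tau\operatorname{av}P_sr_s$. The definition of $\theta_s$ says that $\tau\langle r_s,u\rangle_s=q\theta_s$. Hence
$$\langle\Psi(u),u\rangle=q\bar\theta,\qquad \langle\Psi(u),y\rangle=\tau R+q\Theta^2. \tag{9}$$
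Cauchy–Schwarz also gives
$$|\langle\Psi(u),v\rangle|\le\tau\sqrt R\,\|v\|_{\bar P}. \tag{10}$$

**Lemma 1.** *Let $D\ge1$ and $\mu\ge1$. At a fixed point $F$, choose $\tau=\mu\|F\|^2$, so that $u=G$. Then*
$$\bar\theta=1,\quad \Theta\le\Gamma,\quad \Gamma^{-1}\le\tau\rho=\|G\|^{2/3}\le\|y\|^{2/3},\quad \tau R\le\langle G,y-G\rangle\le1 .$$

*Proof.* By (6) and (7), $\|F\|\ge\langle F,y\rangle\ge a_0^2/(3+3\tau)$. Thus
$$4\max(\tau,\tau^3)\ge\tau(1+\tau)^2\ge a_0^4\mu/9,$$
which implies $\tau\rho\ge a_0^4/36$. For this scale, $q=\|G\|^2=(\tau\rho)^3$. Since $\Psi(G)=G$, (9) gives $\bar\theta=1$ and $\langle G,y\rangle=\tau R+\|G\|^2\Theta^2$. The remaining claims follow from $\Theta\ge\bar\theta=1$ and $\|y\|\le1$. ∎

### 3.3 Why two hidden nodes suffice

We use the intrinsic matrix Bernstein inequality [15, Theorem 7.3.1]. Let $X_i$ be independent centred symmetric matrices of norm at most $b$. Let $V\succeq\sum\mathbb EX_i^2$ have norm $v$. For $t\ge\sqrt v+b/3$,
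$$\Pr\Big\{\Big\|\sum X_i\Big\|\ge t\Big\}\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

**Lemma 2.** *Let $z_1,\dots,z_n$ be i.i.d. Euclidean vectors of norm at most one. Put $A=\mathbb E\,z_1\otimes z_1$ and $\hat A=n^{-1}\sum z_i\otimes z_i$. For $e>0$, with probability at least $1-8(1+1/e)\exp(-ne/10)$,*
$$A\preceq2\hat A+eI,\qquad \hat A\preceq2A+eI .$$

*Proof.* We may assume $ne\ge6$, since otherwise the bound is vacuous. Take
$$X_i=(A+eI)^{-1/2}(z_i\otimes z_i-A)(A+eI)^{-1/2},\qquad b=1/e,\qquad t=n/2 .$$
Obtain $V$ from $(n/e)A(A+eI)^{-1}$ by raising one largest eigenvalue to $v=n/e$. Then $\operatorname{tr}V/v\le1+1/e$. The inequality yields $\pm(\hat A-A)\preceq(A+eI)/2$ with the stated probability. ∎

Assume $D\ge2$ for the rest of Section 3. Each learner contains a direction orthogonal to the target,
$$\psi_s=\langle h_{s2},y\rangle h_{s1}-\langle h_{s1},y\rangle h_{s2},\qquad \|\psi_s\|\le1 .$$
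With expectations over the nodes only, put
$$K=\mathbb E\,h_{s1}\otimes h_{s1},\quad \hat K=\operatorname{av}h_{s1}\otimes h_{s1},\quad Q=\mathbb E\,\psi_s\otimes\psi_s,\quad \hat Q=\operatorname{av}\psi_s\otimes\psi_s .$$
Lemma 2, applied conditionally on the data, shows that
$$Q\preceq2\hat Q+\delta I,\qquad \hat K\preceq2K+\delta I \tag{11}$$
with probability tending to one. We work on this event too. Note that $|\langle g,v\rangle|\le\|g\|_{\mathcal K}\|v\|_K$ for $g\in\mathcal K$.

Let $L=K+\bar P$ and define the seminorm
$$[v]=\inf_{v=v_1+v_2}\big(\sqrt\delta\,\|v_1\|+\|v_2\|_L\big)\le\sqrt\delta\,\|v\| .$$
By (5) and Cauchy–Schwarz, each of $K,\hat K,Q,\hat Q$ is at most $6L$. Applying (11) to $v_1$ and then the triangle inequality gives
$$\|v\|_Q\le2\|v\|_{\hat Q}+6[v],\qquad \|v\|_{\hat K}\le2\|v\|_K+6[v]. \tag{12}$$

A small value of $R$ means that each learner sees $y$ as nearly a multiple of $u$, with its own factor $\theta_s$. The next lemma replaces these factors by a common one.

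**Lemma 3.** *For any $u$ and any scale $\tau$, put $c=\langle u,Ky\rangle/\|y\|_K^2$ and $v=u-cy$. Then $|c|\le\|u\|/a_0$ and*
$$\|v\|_K+\|v\|_{\hat K}\le\Gamma\big(\|u\|\sqrt R+[v]\big),\qquad |1-c\bar\theta|\le\Gamma\big(\sqrt R+\Theta\|v\|_{\hat K}\big).$$

*Proof.* The bound on $c$ follows from $\|y\|_K\ge a_0$. The two nodes are independent and $\langle v,Ky\rangle=0$, so
$$\|v\|_Q^2=2\|y\|_K^2\|v\|_K^2-2\langle v,Ky\rangle^2\ge2a_0^2\|v\|_K^2 .$$
Substituting $y=r_s+\theta_su$ in the definition of $\psi_s$ cancels $\theta_s$:
$$\langle\psi_s,v\rangle=\langle\psi_s,u\rangle=\langle h_{s2},r_s\rangle\langle h_{s1},u\rangle-\langle h_{s1},r_s\rangle\langle h_{s2},u\rangle .$$
By (5), $\|v\|_{\hat Q}^2\le6\|u\|^2R$. The first inequality now follows from (12).

For the second, start from
$$\langle h_{s1},y\rangle(1-c\theta_s)=\langle h_{s1},r_s\rangle+\theta_s\langle h_{s1},v\rangle .$$
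Using (5), (6) and Cauchy–Schwarz, we obtain $a_0\operatorname{av}|1-c\theta_s|\le\sqrt{3R}+\Theta\|v\|_{\hat K}$. ∎

### 3.4 Proof that every fixed point is consistent

Let $\xi=y-\eta$. Given the inputs and the nodes, its coordinates are independent, centred, and confined to intervals of length one. For any $A\succeq0$ determined by the inputs and nodes, the conditional expectation therefore satisfies
$$\mathbb E\|\xi\|_A^2\le\operatorname{tr}A/(4N). \tag{13}$$
Put $\zeta=\langle\xi,L(L+\rho I)^{-1}\xi\rangle$.

**Proposition 1.** *Let $\mu\ge1$, and let $\delta$ be sufficiently small in terms of $a_0$. For every fixed point, with the scale of Lemma 1, and every $g\in\mathcal K$,*
$$\|G-\eta\|^2+\tau R\le\Gamma\big(\|g-\eta\|^2+(\rho+\delta)\|g\|_{\mathcal K}^2+\zeta\big). \tag{14}$$

*Proof.* Lemmas 1 and 3 give
$$|1-c|+\|G-cy\|_K\le\Gamma\big(\sqrt R+[G-cy]\big).$$
Here $[G-cy]\le[y-G]+\sqrt\delta\,|1-c|$. For small $\delta$ the last term is absorbed on the left, and so
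$$\|y-G\|_K\le\Gamma\big(\sqrt R+[y-G]\big). \tag{15}$$

Split the noise into $\xi_1=L(L+\rho I)^{-1}\xi$ and $\xi_2=\xi-\xi_1$. Then $\|\xi_1\|^2+\|\xi_2\|_L^2/\rho=\zeta$. Write $z=\|G-\eta\|$ and $e=\|g-\eta\|$. We have
$$[y-G]\le\sqrt\delta\,(z+\sqrt\zeta)+\sqrt{\rho\zeta}.$$
By Lemma 1,
$$\tau R\le\langle g,y-G\rangle+\langle G-g,\eta-G\rangle+\langle G-g,\xi_1\rangle+\langle G-g,\xi_2\rangle .$$
The first term is at most $\|g\|_{\mathcal K}$ times the right side of (15). The other three are at most
$$-z^2+ez,\qquad (z+e)\sqrt\zeta,\qquad (\tau\sqrt R+\|g\|_{\mathcal K})\sqrt{\rho\zeta},$$
where the last bound uses (10).

Let $x^2=z^2+\tau R$, and let $b^2$ be the bracket in (14). Since $\Gamma^{-1}\le\tau\rho\le1$, these estimates give $x^2\le\Gamma(xb+b^2)$. This implies (14). ∎

**Proof of Theorem 1(b).** All estimates here are uniform over fixed points. By (13), $\mathbb E\zeta\le(1+D)/(4N\rho)\to0$. For each fixed $g$, the right side of (14) thus tends in probability to $\Gamma\|g-\eta\|_P^2$. By (H2),
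$$\|G-\eta\|\to0\quad\text{in probability}. \tag{16}$$

It remains to pass from the sample to $P_X$. Let $\Sigma_s=\int\mathbf h_s\mathbf h_s'\,dP_X$. Conditionally on the nodes, apply Lemma 2 to the vectors $\mathbf h_s(x_i)/\sqrt D$ with $e=20\log(SN)/N$. A union bound shows that, with probability tending to one,
$$\Sigma_s+\varepsilon I\preceq\Lambda(\hat\Sigma_s+\varepsilon I)\quad\text{for all }s,\qquad \Lambda=2+20CD\log(SN).$$
Lemma 1 gives $\tau^2R\le1/\rho$. By (8), $G$ therefore belongs to
$$\mathcal F=\big\{\operatorname{av}\mathbf h_s'b_s:\ \operatorname{av}b_s'(\Sigma_s+\varepsilon I)b_s\le\Lambda/\rho\big\}.$$

The class $\mathcal F$ does not depend on the data. By Cauchy–Schwarz, its expected Rademacher complexity is at most $\sqrt{\Lambda D/(N\rho)}$, which tends to zero by (4). For a 1-Lipschitz loss with values in $[0,1]$, the population mean exceeds the sample mean, uniformly over a class, by at most twice this complexity plus $O_P(N^{-1/2})$ [16, Chapter 26]. Applying this to $\min\{1,|f-\eta|\}$ and using (16) proves the first assertion.

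The excess classification error at $x$ is at most $\sum_j\min\{1,|G_j(x)-\eta_j(x)|\}$, which proves the second. ∎

**Proof of Theorem 2.** Now $\varepsilon=1$, so $P_s\preceq\sum_ih_{si}\otimes h_{si}$. The mean of $L$ over the nodes is therefore at most $(1+D)K$. The function $A\mapsto\operatorname{tr}A(A+\rho I)^{-1}$ is increasing and concave, so (13) and Jensen's inequality give
$$\mathbb E\zeta\le\frac{1+D}{4N}\,\mathbb E\operatorname{tr}K(K+\rho I)^{-1}\le\frac{(1+D)\mathcal N(\rho)}{4N}.$$
The second step is again Jensen's inequality. Indeed, $K$ has the same nonzero eigenvalues as the sample second-moment operator of the functions $w\mapsto h_w(x_i)$ in $L^2(\nu)$, and the mean of that operator has nonzero eigenvalues $\ell_i$.

Choose a deterministic $g\ne0$ attaining $\mathcal A_j(\rho+\delta)$ within a factor of two. By Markov's inequality, the right side of (14) has the order claimed in the theorem.

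The function $G-g$ is linear in the feature vector
$$2^{-1/2}\Big(\big(\mathbf h_s(x)/\sqrt{SD}\big)_{s\le S},\ g(x)/\|g\|_{\mathcal K}\Big),$$
whose norm is at most one. By (8), its coefficient vector has squared norm at most $2D\tau^2R+2\|g\|_{\mathcal K}^2$. Apply Lemma 2 to these features, conditionally on the nodes, with $e=\rho$. With probability tending to one,
$$\|G-g\|_P^2\le2\|G-g\|^2+2D\tau R+2\rho\|g\|_{\mathcal K}^2 .$$
The theorem follows from (14) and the triangle inequality. ∎

### 3.5 Proof that a power of the damped map is a contraction

Assume (4). We now use one scale for all $u$:
$$q=\|\eta\|^2\le1,\qquad \tau=(\mu q)^{1/3}\le1/\rho .$$
Note that $q\to\|\eta\|_P^2>0$. Write $z=\|u-\eta\|$ and $\mathcal E=\tau R$, both regarded as functions of $u$.

**Lemma 4.** *For each $\omega>0$, with probability tending to one, every $u\in\mathbb R^N$ satisfies*
$$\langle\Psi(u)-u,u-\eta\rangle\le-\tfrac12(\mathcal E+z^2)+\omega .$$

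*Proof.* Put $x=\langle\eta,u\rangle/q$ and
$$W=\tfrac14\mathcal E+\tfrac12z^2+q(\Theta^2-\bar\theta+x-1).$$
By (9), the left side of the claim equals
$$-\mathcal E-z^2-q(\Theta^2-\bar\theta+x-1)+\langle\Psi(u),\xi\rangle .$$
By (10), $\langle\Psi(u),\xi\rangle\le\mathcal E/4+\tau\|\xi\|_{\bar P}^2$. The term $\tau\|\xi\|_{\bar P}^2$ tends to zero in probability by (4) and (13). It thus suffices to prove $\inf_uW\ge-o_P(1)$.

Since $\bar\theta\le\Theta$ and $q|x-1|\le\sqrt q\,z$,
$$W\ge\tfrac14\mathcal E+\tfrac12(z-\sqrt q)^2+q(\Theta-\tfrac12)^2-\tfrac34q .$$
On the set $\{W<0\}$ we consequently have $R<3/\tau$, $\|u\|<4$, $|x|<4$ and $\Theta<2$. The estimates that follow are uniform on this set.

By Lemma 3, $c$ is bounded, $\|u-cy\|_K=o_P(1)$ and $1-c\bar\theta=o_P(1)$. For a fixed $g\in\mathcal K$,
$$q(x-c)=\langle g,u-cy\rangle+c\langle g,\xi\rangle+\langle\eta-g,u-c\eta\rangle .$$
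The first two terms are $o_P(1)$. The third has absolute value at most $\Gamma\|\eta-g\|_P+o_P(1)$. By (H2), $x-c=o_P(1)$, and hence $\Delta=1-x\bar\theta=o_P(1)$. Finally,
$$\frac Wq\ge\tfrac12(1-x)^2+\bar\theta^2-\bar\theta+x-1=(1-x)^2\big(\tfrac12+\bar\theta+\bar\theta^2\big)-\Delta(2\bar\theta+\Delta-x).$$
The first term on the right is nonnegative and the second is $o_P(1)$. ∎

**Proof of Theorem 1(a).** On the ensemble output, iteration (2) is the iteration of $\Psi_\alpha(u)=(1-\alpha)u+\alpha\Psi(u)$. We have $\alpha\tau\le1/4$ and, for large $N$, $\alpha\le1/8$. We will bound products of Jacobians along orbits, as in contraction analysis [17].

*Step 1: an absorbing ball.* Let $z_*=a_0/12$ and $U=\{u:\|u-\eta\|\le z_*\}$. By (10),
$$\|\Psi(u)-u\|^2\le2\tau\mathcal E+4z^2+4 .$$
Use Lemma 4 with $\omega=z_*^2/16$, and take $N$ large enough that $\rho\le z_*^2/8$. Expanding the square gives
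$$\|\Psi_\alpha(u)-\eta\|^2+\frac\alpha2\mathcal E(u)\le\Big(1-\frac\alpha2\Big)\|u-\eta\|^2+\frac{\alpha z_*^2}4 .$$
Thus $U$ is invariant and every orbit enters it. Summing along an orbit that starts in $U$ gives
$$\alpha\sum_{i<n}\mathcal E(u_i)\le2z_*^2+\tfrac12n\alpha z_*^2 . \tag{17}$$

*Step 2: the Jacobian on $U$.* Apply Hoeffding's inequality to the coordinates of $\xi$ in an orthonormal basis of the range of each $P_s$. For every $t>0$,
$$\Pr\{\max_s\|\xi\|_s>t\}\le2SD\exp(-2Nt^2/D)\to0. \tag{18}$$
We may therefore assume that $\|u-y\|_s\le a_0/8$ for all $s$ and all $u\in U$. By (6), $\|u\|_s\ge a_0/3$. For large $N$,
$$|\theta_s-1|\le\frac{\|u-y\|_s}{\|u\|_s}+\frac{q/\tau}{\|u\|_s^2}\le\frac12 .$$

Put $p_s=P_su/(\|u\|_s^2+q/\tau)$, so that $\|p_s\|\le\bar p:=3/a_0$. Differentiation gives $\Psi'(u)=-(A_1+A_2)$, where
$$A_1=\tau\operatorname{av}\theta_sM_s,\qquad A_2=\tau\operatorname{av}p_s\otimes P_sr_s .$$
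With $\|\cdot\|_1$ denoting the nuclear norm,
$$0\preceq A_1\preceq\tfrac32\tau I,\qquad \operatorname{tr}A_1\le\tfrac32\tau D,\qquad \|A_2\|_1\le\bar p\sqrt{\tau\mathcal E}. \tag{19}$$

Let $\|v\|=1$ and $a=\langle v,A_1v\rangle$. We have $P_sr_s=M_sr_s+(q/\tau)\theta_sp_s$, and the second summand contributes a nonnegative amount to $\langle v,A_2v\rangle$. Hence
$$\langle v,A_2v\rangle\ge-\tau\bar p\operatorname{av}\big(\|r_s\|_s\|v\|_{M_s}\big)\ge-\frac\tau4\operatorname{av}\|v\|_{M_s}^2-\bar p^2\mathcal E\ge-\frac a2-\bar p^2\mathcal E .$$
By (19), $\|(A_1+A_2)v\|^2\le3\tau a+2\bar p^2\tau\mathcal E$. It follows that
$$\|\Psi_\alpha'(u)v\|^2\le(1-\alpha)^2-\alpha(1-\alpha-3\alpha\tau)a+2\alpha(1+\alpha\tau)\bar p^2\mathcal E .$$
Since $1-\alpha-3\alpha\tau\ge0$, the right side is at most $1-\frac32\alpha+4\alpha\bar p^2\mathcal E$. Therefore
$$\|\Psi_\alpha'(u)\|\le\exp\big(-\tfrac34\alpha+2\alpha\bar p^2\mathcal E(u)\big). \tag{20}$$

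*Step 3: Banach's theorem.* Multiply (20) along an orbit in $U$, and use (17) and $\bar p^2z_*^2=1/16$. This gives
$$\|(\Psi_\alpha^n)'(u)\|\le2e^{-\alpha n/2}\qquad(u\in U).$$
The ball $U$ is closed, convex and invariant, so $\Psi_\alpha^n$ is a contraction of $U$ once $n\ge2/\alpha$. Its unique fixed point $u^*$ is also fixed by $\Psi_\alpha$. Every orbit enters $U$ and then approaches $u^*$ at rate $e^{-\alpha n/2}$. In particular, there is no other fixed point.

The weights (1) are smooth functions of $F$, and $1-\alpha<e^{-\alpha/2}$. The recursion (2) therefore converges at the same rate. ∎

From the initial point $\mathbf B_{(0)}=0$, the orbit enters $U$ within $\Gamma/\alpha$ steps. For fixed $\lambda$ and $C$, the choice $\alpha=\rho/4$ thus computes the ensemble output on the sample to relative accuracy $t\le1/2$ in $O(N^{1/3}\log(1/t))$ iterations.

**Proof of Theorem 1(c).** At $u^*$, Lemma 4 gives $\mathcal E+z^2=o_P(1)$. Together with (18) and (19), this yields
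$$\max_s\|u^*-y\|_s=o_P(1),\qquad \|A_2\|_1=o_P(\tau).$$

Choose a function $v$ with $|v|\le1$ that is not a multiple of $\eta$ in $L^2(P_X)$. By the law of large numbers, $\|v\|_Q^2$ tends to twice the Gram determinant in $L^2(\nu)$ of the functions
$$w\mapsto\int h_wv\,dP_X,\qquad w\mapsto\int h_w\eta\,dP_X .$$
This determinant is positive by (H2). By (11), $\|v\|_{\hat Q}$ is bounded away from zero with probability tending to one.

Put $t_s=\langle p_s,v\rangle$, so that $|t_s|\le\bar p$. Direct expansion gives $\|v\|_{M_s}^2=\|v-t_su^*\|_s^2+(q/\tau)t_s^2$. Using (5),
$$|\langle\psi_s,v\rangle|=|\langle\psi_s,v-t_sy\rangle|\le\sqrt6\,\big(\|v\|_{M_s}+\bar p\|u^*-y\|_s\big).$$
Squaring and averaging shows that $\|A_1\|\ge\gamma_0\tau$ for a constant $\gamma_0>0$, with probability tending to one. Consequently
$$\operatorname{tr}(A_1+A_2)^2\ge\gamma_0^2\tau^2/2,\qquad \|A_1+A_2\|_1\le2D\tau .$$
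The sum of the moduli of the eigenvalues is at most the nuclear norm. The spectral radius of $\Psi'(u^*)$ is therefore at least $\gamma_0^2\tau/(4D)$.

The maps $\mathbf T$ and $\Phi$ compose the same two maps in opposite orders, so their Jacobians at the fixed point have the same nonzero eigenvalues. Since $\Phi'=\Psi'$ there, the claim follows. ∎

## 4 Discussion

### 4.1 Conditions on $\lambda$ and $D$, and comparison with data sampling

The next result shows that consistency is due to the penalty. Averaging many random learners does not produce it.

**Theorem 3.** *Let $\mathcal X$ be infinite. In each case below there is a two-class distribution with Bayes error zero for which the classification error does not tend to zero in probability.*

*(a) NCELM with $\mu\not\to\infty$, including $\lambda=0$, for any $D$ and any choice of fixed points. This holds for both the original and the corrected classifier.*

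*(b) Bagging of the same ELMs with fixed $C$ and any resample size $m\to\infty$, with or without replacement.*

*(c) The corrected NCELM classifier with $D=1$, for any choice of fixed points.*

For $\lambda=0$, the corrected classifier is understood as $\arg\max_j\|F_j\|^2F_j(x)$.

*Proof.* (a) Pass to a subsequence with $\mu\le\mu_0$. Put
$$c_0=\frac{\kappa^2}{12(1+\mu_0)},\qquad p=\frac{c_0^2}8 .$$
Choose $M$ so large that $\iota=\sqrt{(D+1)/M}<pc_0/4$. Let $P_X$ be uniform on $M$ points, with inner product $\langle\cdot,\cdot\rangle_P$. Let $\Pi_s$ be the orthogonal projection in $L^2(P_X)$ onto the span of the nodes of learner $s$.

Include each point in a set $Z$ independently with probability $p$, and put $\chi=1_Z-p$. The quantity
$$\mathbb E_{\rm nodes}\|\Pi_s\chi\|_P^2+\langle\chi,1\rangle_P^2$$
has mean at most $\iota^2$. Fix a set $Z$ for which it is at most $\iota^2$. Assign class 2 to $Z$ and class 1 to its complement, so that $0<\pi_2<2p$.

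The sample frequencies of the $M$ points tend to $1/M$. By (5) and (7), the learners' outputs $f_{sj}$ satisfy, uniformly in $s$,
$$\|f_{sj}\|_P\le\sqrt{\pi_j}+o_P(1),\qquad \langle f_{s1},1-1_Z\rangle_P\ge c_0-o_P(1). \tag{21}$$
Since $f_{sj}$ lies in the range of $\Pi_s$, the law of large numbers over $s$ gives $|\langle F_j,\chi\rangle_P|\le\iota+o_P(1)$.

Now use the identities $(1-p)1_Z=p(1-1_Z)+\chi$ and $1_Z=p+\chi$, together with $\sqrt{2p}=c_0/2$. They give
$$\langle F_1,1_Z\rangle_P\ge pc_0-\iota-o_P(1),\qquad \langle F_2,1_Z\rangle_P\le\tfrac12pc_0+\iota+o_P(1).$$
With probability tending to one, the first inner product is positive and exceeds the second. By (21), we also have $\|F_1\|>\|F_2\|$. Each classifier therefore assigns some point of $Z$ to class 1 and has error at least $1/M$.

(b) Use the same distribution with $\mu_0=0$. Call a learner exceptional if one of its $M$ resample frequencies differs from the sample frequency by more than $m^{-1/4}$. Hoeffding's inequality bounds the probability of this by $2M\exp(-2\sqrt m)$.

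Comparison with $\beta_s=0$ in the ridge objective gives $\beta_s'\beta_s\le Cm$, so every output is bounded by $\sqrt{DCm}$. The exceptional learners thus form a vanishing fraction and contribute $o_P(1)$ to the average. All other learners satisfy (21), and the argument of (a) applies.

(c) By (a), we may assume $\mu\ge1$. When $D=1$, formula (1) gives $\beta_s\ge0$. By (H1),
$$\kappa\|G_j\|\le G_j(x)\le\|G_j\|/\kappa\qquad\text{for all }x .$$
Take two input points, one for each class, with $\pi_2\le1/2$. Lemma 1 bounds $\|G_1\|$ below by a positive constant depending only on $\kappa$. It also gives $\|G_2\|\le\sqrt{\pi_2}+o_P(1)$. If $\pi_2$ is small enough, then with probability tending to one class 2 is never predicted. ∎

For infinite $\mathcal X$, and within the growth limit in (4), Theorems 1 and 3 give an exact criterion:

> The corrected NCELM is universally consistent if and only if $D\ge2$ and $\lambda N/C\to\infty$.

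They also decide the claim of [5] that every $\lambda$ is admissible. For fixed $\lambda>0$ and $C>0$, and for large samples and ensembles, the claim holds for the damped iteration and fails for the original one. Indeed, Theorem 1(c) makes the fixed point of $\mathbf T$ Lyapunov unstable, so $\mathbf T$ is not a contraction in any metric that induces the usual topology. The experiment in [5] has $\mu<0.11$ and does not probe this regime.

### 4.2 The original decision rule

The correction (3) is needed. By Lemma 1 and (16), $\tau\rho\to\|\eta_j\|_P^{2/3}$. Theorem 1(b) then gives, in probability at an independent test input $X$,
$$\mu^{1/3}F_j(X)-\frac{\eta_j(X)}{\|\eta_j\|_P^{2/3}}\longrightarrow0 .$$
The original classifier thus converges to a cost-sensitive rule.

With two classes, $\|\eta_1\|_P^2-\|\eta_2\|_P^2=\pi_1-\pi_2$, so this rule favours the rarer class. For example, let $X$ be uniform on $[0,1]$ and $\eta_1(x)=2x/3$. The Bayes boundary is at $x=0.75$. The original NCELM boundary tends to the solution of $\eta_1/\eta_2=(4/13)^{1/3}$, which is $x\approx0.60$.

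## 5 Conclusions

The NCELM penalty makes an average of random two-node networks universally consistent, while bagging the same networks does not. With tuned parameters the ensemble satisfies the risk bound of the kernel ELM. Two small changes to the algorithm are required: the update must be damped, and each class output must be multiplied by its squared training norm. With these changes, every fixed positive diversity parameter gives global convergence with probability tending to one, and the error tends to the Bayes error.

The guarantees are asymptotic, and their constants deteriorate when $\kappa$ or a class probability is small. Activations that vanish or change sign are not covered.

## References

1. Huang, G.-B., Zhou, H., Ding, X., Zhang, R.: Extreme learning machine for regression and multiclass classification. IEEE Trans. Syst. Man Cybern. B 42, 513–529 (2012)
2. Breiman, L.: Bagging predictors. Mach. Learn. 24, 123–140 (1996)
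3. Liu, Y., Yao, X.: Ensemble learning via negative correlation. Neural Netw. 12, 1399–1404 (1999)
4. Perales-González, C., Carbonero-Ruz, M., Pérez-Rodríguez, J., Becerra-Alonso, D., Fernández-Navarro, F.: Negative correlation learning in the extreme learning machine framework. Neural Comput. Appl. 32 (2020)
5. Perales-González, C.: Global convergence of Negative Correlation Extreme Learning Machine. Neural Process. Lett. (2021). arXiv:2009.14695
6. Brown, G., Wyatt, J.L., Tiňo, P.: Managing diversity in regression ensembles. J. Mach. Learn. Res. 6, 1621–1650 (2005)
7. Wang, D., Cui, C.: Stochastic configuration networks ensemble for large-scale data analytics. arXiv:1707.00300 (2017)
8. Reeve, H.W.J., Brown, G.: Diversity and degrees of freedom in regression ensembles. Neurocomputing 298, 55–68 (2018)
9. Rudi, A., Rosasco, L.: Generalization properties of learning with random features. Advances in Neural Information Processing Systems 30 (2017)
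10. Ruben, B.S., Tong, W.L., Chaudhry, H.T., Pehlevan, C.: No free lunch from random feature ensembles: scaling laws and near-optimality conditions. arXiv:2412.05418 (2024)
11. Bartlett, P.L., Traskin, M.: AdaBoost is consistent. J. Mach. Learn. Res. 8, 2347–2368 (2007)
12. Biau, G., Devroye, L., Lugosi, G.: Consistency of random forests and other averaging classifiers. J. Mach. Learn. Res. 9, 2015–2033 (2008)
13. Mann, W.R.: Mean value methods in iteration. Proc. Amer. Math. Soc. 4, 506–510 (1953)
14. Caponnetto, A., De Vito, E.: Optimal rates for the regularized least-squares algorithm. Found. Comput. Math. 7, 331–368 (2007)
15. Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 1–230 (2015)
16. Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press (2014)
17. Lohmiller, W., Slotine, J.-J.E.: On contraction analysis for non-linear systems. Automatica 34, 683–696 (1998)
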